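# The Price of Imbalance in Embarrassingly Parallel GFlowNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Embarrassingly parallel GFlowNets merge $N$ locally trained models into a sampler for the product of their rewards. The merge is correct when every local model satisfies trajectory balance, but it can fail when the models merely sample the right distributions. We determine how many evaluations of the local policies are needed to repair this for *flat* rewards, meaning that each normalized reward and their product lie in $[1/2,2]$. Let $\sigma_n$ bound, at every terminal state, the relative standard deviation of client $n$'s forward-to-backward ratio. We give an exact sampler that uses $O(N+\sum_{n<n'}\sigma_n\sigma_{n'})$ trajectories in expectation. We prove a matching lower bound against all adaptive algorithms, on a state graph of depth two with uniform backward policies. We also obtain matching bounds for every total variation error up to $10^{-4}$. If the imbalance is only known to be at most $\epsilon$ in KL divergence, the worst-case cost is exponential in $N\epsilon$. Finally, for any-order generation of length-$k$ strings, two exact samplers with bounded, overlapping rewards and exponentially small on-policy contrastive balance loss can require $2^{\Omega(k)}$ evaluations.

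## 1. Introduction

A GFlowNet (Bengio et al., 2021) builds a discrete object by following a forward policy through a state graph. Many trajectories may lead to the same object, so the object's probability is a large sum. When the model is *balanced* with respect to a backward policy, this sum can be read off a single trajectory, as the ratio of its forward and backward probabilities.

Da Silva et al. (2024a) use this fact to sample from a product of rewards held by different clients. In their EP-GFlowNet, each client sends its two policies to a server. The server multiplies the clients' ratios along a common trajectory and fits a global model to the result, through the *aggregating balance* (AB) condition. Their Theorem 3.1 states that this is correct when the local models sample from their rewards. Their Theorem 3.4, the *robustness bound*, concerns local ratios that are accurate within factors $1-\alpha_n$ and $1+\beta_n$. It bounds the Jeffreys divergence to the target by

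$$\sum_{n=1}^N\log\frac{1+\beta_n}{1-\alpha_n}.\tag{1}$$

Both proofs rely on control of individual trajectories, which is stronger than correct sampling. Errors on different trajectories to the same object can cancel, leaving a perfect sampler that is unbalanced. The policies then still determine the target exactly, and one may hope that a better aggregation rule removes the error in (1). We ask what this costs.

For flat rewards, the cost of removing the error entirely is a sum over *pairs* of clients. A forward rollout samples one client's distribution however unbalanced that client is. The expensive step is to learn about two unbalanced clients at the same object.

Our **contributions** are:

1. We show that AB can attain (1), up to a constant, with perfect local samplers. For flat rewards, we give an aggregator with zero error that needs only a variance bound on each client's ratio.
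2. We prove a lower bound for every procedure that accesses the local models by evaluating them. For flat rewards and bounded depth, it determines the worst-case cost up to absolute constants, for all $N$, all variance bounds and all errors up to $10^{-4}$.
3. We give examples in which small KL divergence or small on-policy contrastive balance loss leaves aggregation exponentially expensive. Assuming that quadratic residuosity is hard, we also rule out polynomial-time aggregation of arbitrary flat instances by a server that holds the policies' circuits.

## 2. Preliminaries

**Notation.** A state graph is a finite DAG with one source. Its sinks form the set $\mathcal X$ of terminal states, and $M=|\mathcal X|$. Its depth $T$ is the largest number of edges in a trajectory. The *assignment graph* $\mathcal G_{k,V}$ generates strings of length $k$ over $V$ symbols by filling one blank position at a time, in any order (Zhang et al., 2022). A $p$-coin is a Bernoulli variable with mean $p$. Logarithms are natural, and $\eta_0=10^{-4}$.

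**Generative flow networks.** Client $n\in\{1,\dots,N\}$, where $N\ge2$, has forward and backward policies $p_F^{(n)}$ and $p_B^{(n)}$. Both are positive on all edges. The forward policy induces a terminal law $p_T^{(n)}$. For a trajectory $\tau$ ending at $x$, set

$$R_n(x)=M\,p_T^{(n)}(x),\qquad W_n(\tau)=M\,\frac{p_F^{(n)}(\tau)}{p_B^{(n)}(\tau\mid x)}.$$

Thus every client samples exactly in proportion to its reward $R_n$, which is normalized to have average one. Write $\mathbb E_x$ and $\mathrm{Var}_x$ for moments under $\tau\sim p_B^{(n)}(\cdot\mid x)$. Then $\mathbb E_xW_n=R_n(x)$. Trajectory balance (Malkin et al., 2022) means that $W_n(\tau)=R_n(x)$ for every $\tau$.

We say that client $n$ has *imbalance at most $\sigma_n$* if

$$\mathrm{Var}_x(W_n)\le\sigma_n^2R_n(x)^2\qquad\text{for all }x\in\mathcal X.$$

The hypothesis of (1), namely $W_n/R_n\in[1-\alpha_n,1+\beta_n]$, implies this with $\sigma_n^2=\alpha_n\beta_n$. In this notation, the AB condition asks the global policies to satisfy

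$$p_F(\tau)\propto p_B(\tau\mid x)\prod_nW_n(\tau).\tag{2}$$

**Problem statement.** The target is $\pi\propto\prod_nR_n$. A *query* names a client and a state, and returns that client's forward and backward transition probabilities there. A *rollout* samples a trajectory of one client, either forward from the source or backward from a chosen terminal state. It reveals $W_n(\tau)$ with at most $T+1$ queries.

An *aggregator* knows the graph, makes adaptive queries, and outputs a terminal state. It may be randomized, and its computation is unrestricted. It has *error* $\eta$ and *cost* $Q$ on a class of instances if, on each instance, its output law is within total variation $\eta$ of $\pi$ and it makes at most $Q$ queries in expectation. Training a global model from policy evaluations and then sampling it is an aggregator. Its error is at most the expected total variation error of the trained model.

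An instance is *flat* if every $R_n$, and also $\prod_nR_n$, takes values in $[1/2,2]$. On flat balanced instances, rejection sampling is exact with $O(N)$ rollouts. Flatness therefore separates the cost of imbalance from the cost of searching for modes.

We order the known bounds as $\sigma_1\ge\dots\ge\sigma_N>0$ and write

$$\Sigma=\sigma_2+\dots+\sigma_N.$$

## 3. Method

We first show why AB needs repair (Section 3.1), then give two aggregators (Section 3.2) and a matching lower bound (Section 3.3). All proofs are in Appendix A.

### 3.1. Aggregating balance without local balance

**Proposition 3.1** (Failure with perfect samplers). *Let $1/N\le\epsilon\le1/2$, and let the clients and the server use uniform backward policies on $\mathcal G_{2,2}$. There are local models with $R_n\equiv1$ and $W_n\in[1-\epsilon,1+\epsilon]$ for which the solution of (2) has Jeffreys divergence $\Omega(N\epsilon)$ from $\pi$.*

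Here (1) is at most $3N\epsilon$, so the robustness bound has the right order in this range. The example also shows that Theorem 3.1 of da Silva et al. (2024a) must be read with the local balance assumption that its proof uses.

### 3.2. Exact aggregation

Backward rollouts estimate $R_n(x)$ without bias, but they miss rare trajectories of large weight. Forward rollouts favor exactly those trajectories. We therefore let the client with the largest rescaled weight propose $x$, and account for the others through weights clipped at that level. For $t\ge0$, define

$$h_n(t)=4+t\sigma_n,\qquad \mu_n(x,t)=\mathbb E_x\min\{W_n,h_n(t)\},\qquad t_0=4\Sigma.$$

**Algorithm 1.** Repeat the following trial until it returns a state.

1. Pick a client $n$ uniformly. Draw a forward rollout $\tau$ of that client, ending at $x$.
2. Draw $U$ uniformly from $[0,1]$ and set $t=(UW_n(\tau)-4)/\sigma_n$.
3. If $t\le t_0$ and $n\ge2$, abandon the trial. If $t\le t_0$ and $n=1$, set $t=t_0$.
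4. Return $x$ with probability $\frac1{128}\prod_{n'\ne n}\mu_{n'}(x,t)$.

The server does not know the probability in step 4. Appendix A.2 shows how to flip this coin exactly using backward rollouts.

**Theorem 3.2** (Exact aggregation). *On every flat instance with imbalances at most $\sigma_1,\dots,\sigma_N$, Algorithm 1 returns an exact sample from $\pi$. Its expected number of rollouts is*

$$O\big(N+\Sigma(\sigma_1+\Sigma)\big)=O\Big(N+\sum_{n<n'}\sigma_n\sigma_{n'}\Big).$$

The two expressions agree within a factor of two. Neither the algorithm nor its cost bound uses a bound on the largest weight.

If some error is allowed, the dependence on the worst client can be removed. The next statement is the usual pseudo-marginal sample allocation, which we include to complete the upper bound.

**Proposition 3.3** (Approximate aggregation). *Let $0<\eta\le1$, and let the imbalances be at most $\sigma_1,\dots,\sigma_N$. Suppose the server knows a bound $C$ on $G=\prod_{n\ge2}R_n$, and let $\kappa=C/\mathbb E_{p_T^{(1)}}G$. Then $O(\kappa(N+\Sigma^2/\eta))$ expected rollouts suffice for error $\eta$. On flat instances one may take $C=4$, which gives $\kappa\le8$.*

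### 3.3. A matching lower bound

On flat instances, the better of the two aggregators has cost $O(TQ^\star)$, where

$$Q^\star=N+\Sigma\cdot\min\{\sigma_1+\Sigma,\ \Sigma/\eta\}$$

and $\Sigma/0=\infty$. Our main result shows that this dependence on $N$, the $\sigma_n$ and $\eta$ cannot be improved.

**Theorem 3.4** (Price of imbalance). *Fix any $N\ge2$, any $\sigma_1\ge\dots\ge\sigma_N>0$ and any $\eta\in[0,\eta_0]$. Consider flat instances with imbalances at most $\sigma_1,\dots,\sigma_N$ and uniform backward policies.*

1. *There is a state graph of depth two on which every aggregator with error $\eta$ has cost $\Omega(Q^\star)$.*
2. *Let $\Lambda=\log(N+N\sigma_1)$. There are $k=O(\Lambda)$ and $V=O(1+N^2\sigma_1^2)$ such that every aggregator with error $\eta$ on $\mathcal G_{k,V}$ has cost $\Omega(Q^\star/\Lambda)$.*

*All implicit constants are absolute.*

For two clients and bounded depth, the worst-case cost is therefore $\Theta(1+\sigma_2^2)$ at error $\eta_0$ and $\Theta(1+\sigma_1\sigma_2)$ at error zero. For equal bounds $\sigma$, it is $\Theta(N+N^2\sigma^2)$ throughout $0\le\eta\le\eta_0$, so exactness costs only a constant factor.

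The proof identifies objects with signed edges of a bipartite graph. One group of clients reveals information about a random edge at a left vertex of the server's choice. The other group does the same at a right vertex. The target depends on a correlation between the groups, which is invisible until both reveal the same edge.

## 4. Examples

We now consider four other things the server might know about the clients. In each lower bound, the local samplers are exact and the backward policies are uniform.

### 4.1. Uniformly small errors

**Setting.** The instance is flat and $W_n/R_n\in[1-\epsilon,1+\epsilon]$ for all clients, where $0<\epsilon<1$. This is the hypothesis of (1) with $\alpha_n=\beta_n=\epsilon$.

**Proposition 4.1.** *Exact aggregation takes $O(N+N^2\epsilon^2)$ expected rollouts. On some graph of depth two, error $\eta_0$ requires cost $\Omega(N+N^2\epsilon^2)$.*

AB can fail once $N$ is of order $1/\epsilon$. A constant number of rollouts per client thus suffices up to $N$ of order $1/\epsilon^2$, and no further.

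### 4.2. Small KL divergence

**Setting.** The instance is flat and $\mathcal D_{KL}[p_F^{(n)}\,\|\,p_T^{(n)}p_B^{(n)}]\le\epsilon$ for every client, as a divergence between trajectory laws. Da Silva et al. (2024a) show that the expected on-policy gradient of their contrastive balance (CB) loss is proportional to the gradient of this divergence, with the reward held fixed.

**Theorem 4.2.** *Let $N\epsilon\ge1$. On some graph of depth two, error $\eta_0$ requires cost $\Omega(e^{2N\epsilon})$. On every graph, $N^2e^{O(N\epsilon)}$ expected rollouts suffice for that error.*

A fixed KL tolerance per client therefore makes the worst-case cost exponential in $N$, whereas a fixed variance tolerance makes it quadratic.

### 4.3. Small contrastive balance loss

**Setting.** Two clients use $\mathcal G_{k,V}$, with $V=2^v$ for a fixed integer $v\ge1$. In place of flatness, the rewards satisfy $R_1,R_2\le3$ and $M^{-1}\sum_xR_1(x)R_2(x)\ge1/2$. A client's on-policy CB loss is

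$$\mathbb E_{\tau,\tau'\sim p_F^{(n)}}\left(\log\frac{W_n(\tau)}{R_n(x)}-\log\frac{W_n(\tau')}{R_n(x')}\right)^2,$$

where $\tau,\tau'$ are independent and end at $x,x'$.

**Theorem 4.3.** *Fix $\eta<1/2$ and $0<c<v/(v+2)$. For large $k$, error $\eta$ requires cost at least $2^{ck}$, even on instances whose on-policy CB losses are $2^{-\Omega(k)}$. Cost $O(2^k)$ suffices for exact aggregation.*

For large fixed alphabets, summing over all $2^k$ ancestors of a string is therefore nearly optimal in the exponent. Balanced models with the same rewards could be aggregated with $O(k)$ queries. The theorem concerns the on-policy loss; the loss under an exploratory policy need not be small.

### 4.4. Policies given as circuits

**Setting.** The server receives circuits computing the policies of a flat two-client instance on $\mathcal G_{k,2}$. No bound on the imbalance is promised.

**Proposition 4.4.** *An aggregator with error $\eta_0$ that runs in time polynomial in $k$ and the circuit sizes yields a randomized polynomial-time algorithm for quadratic residuosity modulo a product of two distinct primes of equal bit length.*

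## 5. Conclusions

With exact local samplers and flat rewards, the error of aggregating balance can be removed entirely. The worst-case price is $\Theta(N+\sum_{n<n'}\sigma_n\sigma_{n'})$ rollouts. Accurate terminal laws and a small on-policy loss do not by themselves make models cheap to combine, so clients have a reason to control the variance of their weights under the backward policy.

Several questions remain. Measured in queries, our bounds differ by the depth $T$ on deep graphs. Theorem 3.4 does not settle assignment graphs with a fixed alphabet. We also have not determined the optimal dependence on the rewards when they are far from flat.

## A. Proofs

Besides standard inequalities, we use two published results.

**Fact 1** (Huber, 2016, Theorem 1). *Given $C>1$ and $\zeta\in(0,1)$, one can flip a $Cp$-coin from independent $p$-coins whenever $Cp\le1-\zeta$, without knowing $p$. The expected number of flips is at most $9.5C/\zeta$.*

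**Fact 2** (Erdős and Sachs, 1963). *For every $L\ge2$, there are finite $L$-regular graphs of arbitrarily large girth.*

Taking two copies of the bipartite double cover, we may assume that the graph in Fact 2 is bipartite with sides of even size.

### A.1. Proof of Proposition 3.1

Each intermediate state of $\mathcal G_{2,2}$ has one parent. Hence every positive law on its eight trajectories comes from a forward policy.

Let every client give $\tau$ probability $W(\tau)/8$. For two of the four terminal states, let the two incoming trajectories have $W=1+\epsilon$ and $W=1-\epsilon$. Let $W=1$ elsewhere. Then $W_n=W$ and $R_n\equiv1$.

The solution of (2) gives those two terminal states total mass $c/(1+c)$, where

$$c=\tfrac12\left[(1+\epsilon)^N+(1-\epsilon)^N\right].$$

Its Jeffreys divergence from the uniform law is $\frac{c-1}{2(c+1)}\log c$. Now $c\ge1+\binom N2\epsilon^2\ge5/4$ and $\log c\ge N\log(1+\epsilon)-\log2$. Together these give $\Omega(N\epsilon)$. ∎

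### A.2. Proof of Theorem 3.2

**Lemma A.1** (Product coin). *Suppose we can draw independent copies of variables $X_n\in[0,h_n]$, for $n$ in a finite set $J$, where the bounds $h_n\ge1$ are known. Suppose their unknown means $\mu_n$ satisfy*

$$\mu_n\ge\tfrac14,\qquad \mu:=\prod_{n\in J}\mu_n\le8,\qquad \sum_{n\in J}\frac{\mathrm{Var}(X_n)}{h_n}\le1.$$

*Then we can flip a $\mu/32$-coin with $O(\sum_{n\in J}h_n)$ expected draws.*

*Proof.* The case $J=\emptyset$ is trivial. Otherwise, draw a batch of $K_n=\lceil32h_n\rceil$ copies of each $X_n$, and let $Z$ be the product of the batch means. Then $\mathbb EZ=\mu$ and

$$\mathbb EZ^2=\mu^2\prod_n\left(1+\frac{\mathrm{Var}(X_n)}{K_n\mu_n^2}\right)\le\sqrt e\,\mu^2.$$

Form $\tilde Z$ in the same way, except that the first member of each batch is size-biased. To obtain such a member, draw $X_n$ repeatedly and accept with probability $X_n/h_n$. This takes at most $4h_n$ expected draws. By symmetry within batches,

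$$\mathbb Ef(\tilde Z)=\mathbb E[Zf(Z)]/\mu\qquad\text{for every }f\ge0.$$

With $O(\sum h_n)$ expected draws, we can therefore flip coins of probabilities

$$q_0=\mathbb E\frac Z{1+Z},\qquad q_1=\mathbb E\frac1{1+\tilde Z}=\frac{q_0}\mu.$$

Since $\mathbb E\tilde Z=\mathbb EZ^2/\mu\le8\sqrt e$, Jensen's inequality gives $q_1\ge1/16$. Thus $q=\frac{32}{31}(1-q_1)\le\frac{30}{31}$, and Fact 1 produces a $q$-coin from $O(1)$ expected $q_1$-coins.

Draw an integer $g\ge0$ with probability $\frac1{32}(\frac{31}{32})^g$. Output heads if one $q_0$-coin and $g$ independent $q$-coins all show heads. This happens with probability

$$\frac{q_0}{32}\sum_{g\ge0}(1-q_1)^g=\frac\mu{32}.$$

Wald's identity gives the cost. ∎

**Implementing step 4.** Fix $x$ and $t\ge t_0$. One backward rollout gives a copy of $X_n=\min\{W_n,h_n(t)\}$. Clipping does not increase variance, so $\mathrm{Var}(X_n)\le4\sigma_n^2$ and

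$$\sum_{n\ge2}\frac{\mathrm{Var}(X_n)}{h_n(t)}\le\frac{4\Sigma}t\le1.$$

Apply $(y-a)_+\le y^2/(4a)$ with $y=W_n-R_n$ and $a=h_n(t)-R_n\ge t\sigma_n$. For $n\ge2$ it gives

$$R_n(x)-\mu_n(x,t)\le\sigma_n/t\le1/4,$$

so $\mu_n(x,t)\ge1/4$.

Now let $n$ be the proposing client and $J=\{2,\dots,N\}\setminus\{n\}$. At most two clients lie outside $J$, so flatness gives $\prod_{n'\in J}\mu_{n'}\le\prod_{n'\in J}R_{n'}\le8$. Lemma A.1 therefore applies to $J$.

If $n=1$, accept when its coin and an independent $1/4$-coin both show heads. If $n\ge2$, replace the $1/4$-coin by a $\mu_1/4$-coin. One rollout gives a $\mu_1/h_1(t)$-coin and $\mu_1/4\le1/2$, so Fact 1 supplies this coin with $O(h_1(t))$ expected rollouts.

Step 4 thus takes $O(N+t\Sigma)$ expected rollouts if $n=1$, and $O(N+t(\Sigma+\sigma_1))$ otherwise.

**Correctness.** Let $t_n$ be the level drawn in step 2 by client $n$. For $t\ge0$,

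$$\mathbb P(\text{rollout ends at }x,\ t_n\le t)=\sum_{\tau\rightsquigarrow x}p_F^{(n)}(\tau)\min\left\{1,\frac{h_n(t)}{W_n(\tau)}\right\}=\frac{\mu_n(x,t)}M.$$

The function $\mu_n(x,\cdot)$ is continuous, piecewise linear, and eventually equal to $R_n(x)$. A trial therefore returns $x$ with probability

$$\frac1{128NM}\left[\prod_n\mu_n(x,t_0)+\sum_n\int_{t_0}^\infty\partial_t\mu_n(x,t)\prod_{n'\ne n}\mu_{n'}(x,t)\,dt\right].$$

The first term comes from client 1 with $t_1\le t_0$. By the product rule, the bracket equals $\prod_nR_n(x)$. Hence the output has law $\pi$, and each trial succeeds with probability at least $1/(256N)$.

**Cost.** Since $R_n\le2$, we have $W_n(W_n-4)_+\le(W_n-R_n)^2$. Consequently,

$$\mathbb E(t_n)_+\le\frac1{\sigma_nM}\sum_x\mathbb E_x[W_n(W_n-4)_+]\le4\sigma_n.$$

Markov's inequality gives $\mathbb P(t_n>t_0)\le\sigma_n/\Sigma$. A trial of client 1 thus uses $O(N+\Sigma^2+\sigma_1\Sigma)$ expected rollouts. A trial of client $n\ge2$ uses

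$$O\big(1+N\sigma_n/\Sigma+\sigma_n(\Sigma+\sigma_1)\big).$$

By Wald's identity, the total is at most $256$ times the sum of these $N$ quantities. That sum is $O(N+\Sigma(\sigma_1+\Sigma))$. ∎

### A.3. Proof of Proposition 3.3

Propose $x$ by a forward rollout of client 1. For each $n\ge2$, average $W_n$ over $K_n=\lceil\sigma_n\Sigma/\eta\rceil$ independent backward rollouts from $x$. Write the product of these averages as $G(x)Z$. Accept with probability $\min\{1,G(x)Z/(2C)\}$, and repeat on rejection.

Given $x$, we have $\mathbb EZ=1$ and

$$\mathrm{Var}(Z)\le\exp\Big(\sum_{n\ge2}\sigma_n^2/K_n\Big)-1\le2\eta.$$

Since $(Z-2)_+\le(Z-1)^2/4$, the acceptance probability lies between $1-\eta/2$ and $1$ times $G(x)/(2C)$. The output law is therefore at least $(1-\eta/2)\pi$ pointwise. There are at most $4\kappa$ expected trials, each using at most $N+\Sigma^2/\eta$ rollouts.

On a flat instance, $G\le4$ and $\mathbb E_{p_T^{(1)}}G=M^{-1}\sum_x\prod_nR_n(x)\ge1/2$. ∎

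### A.4. Proof of Theorem 3.4

We first analyze a game on a bipartite graph, and then encode it in forward policies.

**The game.** Let $H$ be an $L$-regular bipartite graph with sides $A$ and $B$. Let $\chi:A\to\{\pm1\}$ sum to zero, and let $\theta\in\{\pm1\}$ be hidden. Give the edges independent uniform signs $\xi_A(ab)$, and set

$$\xi_B(ab)=\theta\chi(a)\xi_A(ab).$$

A *card at $a\in A$* consists of a fresh uniform edge $e$ incident to $a$, together with $\xi_A(e)$. A card at $b\in B$ is defined likewise with $\xi_B$.

**Lemma A.2** (Collisions). *Suppose an algorithm adaptively draws at most $L$ cards, and at most $q$ in expectation. Let $\Delta$ be the total variation distance between its output laws for $\theta=1$ and $\theta=-1$.*

1. *If $H$ has girth greater than $2D$, where $D=\lceil4\log(4L)\rceil$, then $\Delta\le2q/L$.*
2. *If $H=K_{L,L}$, then $\Delta\le(dq+1)/L$, where $d=\lceil2\log_2L\rceil+2$.*

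*Proof.* Say that a *collision* occurs when some edge appears on cards drawn at both of its endpoints. Generate each edge's sign when the edge first appears. That sign is uniform, whichever side reveals it. Until a collision, this process does not involve $\theta$. Hence $\Delta\le\mathbb P(\text{collision})$.

(1) Let $v_1,v_2,\dots$ be the vertices at which cards are drawn. For the analysis only, draw independent integer radii $\rho_t\ge0$ with $\mathbb P(\rho_t\ge l)=(3/4)^l$. Index $t$ *captures* a vertex $u$ if $\mathrm{dist}(v_t,u)\le\rho_t$. The *center* of $u$ is $v_t$ for the least such $t$. If $u$ differs from its center, its *parent edge* is the first edge, in a fixed order, leading from $u$ one step closer to that center.

Index $t$ always captures $v_t$. So the center of $v_t$ is determined before its card is drawn, and never changes afterwards. The card shows the parent edge with conditional probability at most $1/L$. Thus some card shows its vertex's parent edge with probability at most $q/L$.

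Now condition on any run of the algorithm with a collision, on an edge $uu'$. The radii are independent of the run. Let $t$ be the first index that captures $u$ or $u'$. Their distances from $v_t$ differ by one, so by memorylessness $t$ captures both with probability $3/4$. Also, some radius reaches $D$ with probability at most $L(3/4)^D\le1/4$.

With probability at least $1/2$, then, both endpoints have the same center and lie within distance $D$ of it. By the girth assumption, shortest paths of this length are unique. So $uu'$ is the parent edge of the farther endpoint, and a card drawn there has shown it. This proves $\frac12\mathbb P(\text{collision})\le q/L$.

(2) The *load* of a vertex is the number of cards, drawn on the opposite side, whose edge ends at it. Each card raises a given load with conditional probability at most $1/L$. Some load therefore reaches $d$ with probability at most

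$$2L\binom LdL^{-d}\le\frac{2L}{d!}\le\frac1L.$$

While all loads are below $d$, each card causes a collision with conditional probability at most $d/L$. ∎

**The state graphs.** Each terminal state will carry a label $(a,i,b,j)$, where $ab$ is an edge of $H$ and $i,j\in\{\pm1\}$. All labels are equally frequent. We regard $\chi(a)$ as a function of the terminal state.

*For part 1*, take $H$ as in Lemma A.2(1), using Fact 2. The terminal states are the labels. The children of the source are all triples $(a,i,z)$ and $(b,j,z)$ with $z\in\{1,\dots,K\}$. Each triple leads to the $2L$ labels consistent with it. Call the states $(a,i,z)$ *$A$-active* and the states $(b,j,z)$ *$B$-active*.

*For part 2*, take $H=K_{L,L}$ and the graph $\mathcal G_{m+2,2L}$, with $m$ a positive multiple of four. Position 1 encodes $(a,i)$ and position 2 encodes $(b,j)$. A state is *$A$-active* if position 1 is filled, position 2 is blank, and between $m/4$ and $3m/4$ other positions are filled. Define *$B$-active* symmetrically.

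In both graphs, the uniform forward policy $u_F$ satisfies $u_F(\tau)=p_B(\tau\mid x)/M$. For an $A$-active state $s$, let $\nu_x(s)$ be the probability under $p_B(\cdot\mid x)$ that $(b,j)$ is written by a transition out of $s$. Then

$$\sum_s\nu_x(s)=\lambda\in[\tfrac14,\tfrac12],\qquad \nu_x(s)\le\nu,$$

for numbers $\lambda$ and $\nu$ that do not depend on $x$. In the first graph, $\lambda=1/2$ and $\nu=1/(2K)$. In the second, an active ancestor with $l$ other positions filled has

$$\nu_x(s)=\frac{(l+1)!\,(m-l)!}{(m+2)!}\le\binom ml^{-1}\le2^{-m/2}=:\nu,$$

and summing gives $\lambda=(m+2)/(4m+4)$. The same holds for $B$-active states.

**The term $N$.** Start from the instance in which every client uses $u_F$. Replace one uniformly chosen client by the balanced model with reward $1+\theta\chi/2$. That model is the time reversal of the backward chain started from the normalized reward. All these instances are flat and balanced.

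On the original instance, an aggregator of cost $Q$ queries the chosen client with probability at most $Q/N$. Coupling with this run gives $\Delta\le Q/N$ for the two values of $\theta$. On the other hand, $\mathbb E_\pi\chi=\theta/2$ forces $\Delta\ge1/2-2\eta$. Hence

$$Q\ge N/4.\tag{3}$$

**Parameters.** Put the odd-numbered clients in group $A$ and the even-numbered clients in group $B$. Because the $\sigma_n$ are sorted, their sums over these groups are at least $(\sigma_1+\Sigma)/2$ and $\Sigma/2$, respectively. Define

$$S_A=\tfrac12\min\{\sigma_1+\Sigma,\ \eta_0\Sigma/\eta\},\qquad S_B=\tfrac12\Sigma,\qquad r=\frac{S_B}{S_A},\qquad \delta=\eta_0r.$$

Then $r\le1$, $\eta\le\delta$ and $Q^\star\le N+4S_AS_B/\eta_0$. If $S_AS_B<1$, then (3) proves both parts, with $L=2$, $K=1$ and $m=4$. Assume therefore that $S_AS_B\ge1$, so that $S_A\ge1$.

Let $L$ be the least even integer with $L\ge S_A^2$. Then $L\le3S_A^2$. Choose numbers $0\le\gamma_n\le\sigma_n/(8S_A)$ that sum to $1/8$ over group $A$ and to $r/8$ over group $B$.

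**The policies.** For each client $n$ in group $A$ and each $A$-active state, draw a separate card $(ab',y)$ at that state's vertex $a$. When the client writes $(b,j)$ from this state, it writes $(b',iy)$ with probability $\gamma_n$, and a uniform admissible value otherwise. All its other choices follow $u_F$. Group $B$ is symmetric. Any query can be answered by drawing at most one new card.

For $n$ in group $A$, we have $W_n=1+\gamma_nY_n$. Here

$$Y_n=2L\,\mathbf 1[(b,j)=(b',iy)]-1$$

if the trajectory writes $(b,j)$ from an $A$-active state, and $Y_n=0$ otherwise. Given the signs, the displayed expression has mean $ij\,\xi_A(ab)$ over the card.

Call the instance *good* if, for each group $g\in\{A,B\}$,

$$|\mathbb E_xY_n-\lambda\,ij\,\xi_g(ab)|\le\delta\qquad\text{for all }x\text{ and all }n\text{ in group }g.$$

Given the signs, $\mathbb E_xY_n$ is a sum of independent terms with ranges $2L\nu_x(s)$. Hoeffding's inequality gives

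$$\mathbb P(\text{not good})\le2NM\exp\left(-\frac{\delta^2}{L^2\nu}\right).$$

Choose $K$ or $m$ so that this is at most $\delta/L$. In the first graph, $M$ does not depend on $K$. In the second, $1/r\le S_A^2\le L\le N^2\sigma_1^2$ and $M=(2L)^{m+2}$, so $m=O(\Lambda)$ suffices.

**Good instances are admissible.** On a good instance, $|R_n-1|\le\gamma_n$. Since $\sum_n\gamma_n\le1/4$, the instance is flat. Moreover, $Y_n+1\in[0,2L]$ has mean at most $2$, so $\mathrm{Var}_x(Y_n)\le4L$. Therefore

$$\frac{\mathrm{Var}_x(W_n)}{R_n(x)^2}\le16L\gamma_n^2\le\sigma_n^2.$$

**The target reveals $\theta$.** For $n$ in group $g$, put $R_n^*=1+\lambda\gamma_n\,ij\,\xi_g(ab)$, and let $\pi^*\propto\prod_nR_n^*$. The product over group $g$ is a constant multiple of $1+\omega_g\,ij\,\xi_g(ab)$, where

$$\omega_g=\tanh\sum_{n\text{ in group }g}\operatorname{artanh}(\lambda\gamma_n).$$

Summing over $i$ and $j$ shows that $\pi^*$ gives the edge $ab$ mass proportional to $1+\theta\omega_A\omega_B\chi(a)$. Hence

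$$\theta\,\mathbb E_{\pi^*}\chi=\omega_A\omega_B\ge\tanh(1/32)\tanh(r/32)\ge9\delta.$$

On a good instance, $\sum_n|\log(R_n/R_n^*)|\le\frac87\delta\sum_n\gamma_n\le\frac27\delta$. It follows that $\|\pi-\pi^*\|_1\le e^{4\delta/7}-1\le\delta$, and so $\theta\,\mathbb E_\pi\chi\ge8\delta$.

**Conclusion.** Take an aggregator with error $\eta\le\delta$ and cost $Q$. Stop it, with an arbitrary output, if it attempts more than $L$ queries. On a good instance this happens with probability at most $Q/L$. Averaging over instances, the output $\hat x$ satisfies

$$\theta\,\mathbb E\chi(\hat x)\ge8\delta-2\eta-\frac{2Q}L-\frac{2\delta}L\ge4\delta-\frac{2Q}L.$$

This holds for both values of $\theta$, so $\Delta\ge4\delta-2Q/L$. The stopped algorithm draws at most $Q+\delta$ cards in expectation. Lemma A.2(1) now gives

$$Q\ge\tfrac34\delta L.\tag{4}$$

In the second graph, Lemma A.2(2) and (3) give $Q=\Omega(\delta L/\log L)$. Finally, $\delta L\ge\eta_0S_AS_B$. Combining with (3) proves both parts. ∎

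### A.5. Proof of Proposition 4.1

The upper bound is Theorem 3.2 with $\sigma_n=\epsilon$.

For the lower bound, use a graph with $K$ intermediate states, each leading to both terminal states $j=\pm1$. The proof of (3) applies with $\chi=j$, so we may assume $N\epsilon\ge2$. Put $\gamma=\epsilon/3$ and $\rho=1/(4N\gamma)\le3/8$.

Each client picks an intermediate state uniformly. It then moves to $j$ with probability $(1+\gamma jy)/2$, where $y$ is a sign of mean $\theta\rho$, drawn independently for each client and state. Thus $W_n=1+\gamma jy$, which implies $W_n/R_n\in[1-\epsilon,1+\epsilon]$.

As $K\to\infty$, we have $R_n(j)\to1+\theta j/(4N)$ in probability. In the limit, the product lies in $[3/4,e^{1/4}]$ and $\theta\,\mathbb E_\pi j\ge\tanh(1/4)>0.24$. So for large $K$, with probability at least $0.99$, the instance is flat and $\theta\,\mathbb E_\pi j\ge0.24$.

Stop the aggregator if it attempts more than $100Q$ queries. Its two output laws are then at distance at least $0.24-2\eta_0-0.02-0.02>0.19$. Each query reveals at most one new sign, which contributes $\rho\log\frac{1+\rho}{1-\rho}\le3\rho^2$ to the KL divergence between the runs. Pinsker's inequality gives $2(0.19)^2\le300Q\rho^2$. Hence $Q=\Omega(N^2\epsilon^2)$. ∎

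### A.6. Proof of Theorem 4.2

**Lower bound.** Use the depth-two construction of Appendix A.4 with $r=1$, $\delta=\eta_0$, and equal $\gamma_n$ within each group. Then $\gamma_n\le1/(8\lfloor N/2\rfloor)\le3/(8N)$. The proofs of flatness and of (4) work for every even $L$. Take the largest even $L\le e^{2N\epsilon}/2$, so that $L\ge e^{2N\epsilon}/4$.

A client departs from $u_F$ in at most one step, by mixing in a point mass with weight $\gamma_n$. The chain rule and convexity of KL give

$$\mathcal D_{KL}[p_F^{(n)}\|p_T^{(n)}p_B^{(n)}]\le\mathcal D_{KL}[p_F^{(n)}\|u_F]\le\gamma_n\log(2L)\le\epsilon.$$

Good instances are therefore admissible, and (4) gives the claim.

**Upper bound.** Put $\zeta=\eta_0/14$ and $h=2e^{1+N\epsilon/\zeta}$, and let $\mu_n(x)=\mathbb E_x\min\{W_n,h\}$. With $w=W_n/R_n$, the client's divergence is the mean of the nonnegative function $w\log w-w+1$ under $p_T^{(n)}p_B^{(n)}$. It is thus at least $(\log(h/2)-1)\,p_F^{(n)}(w>h/2)$. Consequently,

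$$\frac1M\sum_x(R_n(x)-\mu_n(x))\le p_F^{(n)}(W_n>h)\le\frac\zeta N.$$

By flatness, $\prod_nR_n-\prod_n\mu_n\le4\sum_n(R_n-\mu_n)$, whose average over $x$ is at most $4\zeta$.

Propose a uniform $x$. For each client, average $\lceil2Nh\rceil$ clipped backward weights, and let $Z$ be the product of the averages. Accept with probability $\min\{1,\zeta Z\}$, and repeat on rejection. We have $\mathbb EZ=\prod_n\mu_n$ and

$$\mathbb EZ^2\le\prod_n\left(R_n^2+\frac{R_n}{2N}\right)\le4e,$$

so $\mathbb E(Z-1/\zeta)_+\le e\zeta$.

The acceptance probability divided by $\zeta$ is thus at most $\prod_nR_n$, and falls short of it by at most $7\zeta$ on average. Since $\prod_nR_n\ge1/2$, the error is at most $14\zeta=\eta_0$. There are $O(1)$ expected trials, each using $O(N^2h)$ rollouts. ∎

### A.7. Proof of Theorem 4.3

**Upper bound.** Propose $x$ from client 1. Compute $R_2(x)$ by dynamic programming over the $2^k$ ancestors of $x$, and accept with probability $R_2(x)/3$. A trial succeeds with probability at least $1/6$.

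**Lower bound.** Fix $c<c'<v/(v+2)$, and set

$$\ell=\lfloor c'k/v\rfloor,\qquad 2L=V^\ell,\qquad m=k-2\ell,\qquad K=\binom m{\lfloor m/2\rfloor}.$$

Then $L=\Theta(2^{c'k})$ and $K/L=2^{\Omega(k)}$. Use the game on $K_{L,L}$. Two registers of $\ell$ positions encode $(a,i)$ and $(b,j)$. The other $m$ positions are auxiliary.

Client 1 proceeds in four phases:

1. It fills the first register from left to right with uniform symbols.
2. It fills $\lfloor m/2\rfloor$ auxiliary positions, choosing positions and symbols uniformly. Each state reachable at this point has its own card $(ab',y)$ at $a$.
3. It writes $(b',iy)$ into the second register from left to right.
4. It fills the remaining positions uniformly.

This is a Markov policy. The filled positions determine the phase, and during phase 3 the card's state is recovered by erasing the second register. Where the pattern of filled positions fits no phase, use the uniform policy. Client 2 is symmetric. Each query reveals at most one card.

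A terminal state $x$ has $K$ ancestors holding a card of client 1. Its reward $R_1(x)$ is $2L/K$ times the number of those cards that match $x$. Given the signs, this number is zero if $ij\,\xi_A(ab)=-1$, and is $\mathrm{Binomial}(K,1/L)$ otherwise.

Let $\delta=(L/K)^{1/3}=2^{-\Omega(k)}$. By Chernoff's bound, except with probability at most $4Me^{-1/(3\delta)}=o(1/L)$, every reward of either client that is not forced to vanish lies in $[2-2\delta,2+2\delta]$.

On this event, $R_1R_2$ is positive exactly when $ij\,\xi_A(ab)=1$ and $\chi(a)=\theta$. These are a quarter of the terminal states. Hence $R_1R_2$ has average at least $(1-\delta)^2$, and $\pi(\chi=\theta)=1$.

All trajectories that a client can generate have the same forward probability, and all have backward probability $1/k!$. The on-policy CB loss is therefore at most $\log^2\frac{1+\delta}{1-\delta}=2^{-\Omega(k)}$.

To make the policies positive, mix each transition with the uniform one, with weight $\varepsilon$. As $\varepsilon\to0$, the rewards and $\pi$ converge to the values above. So do the losses, because the new trajectories contribute $O(\varepsilon\log^2\varepsilon)$ for fixed $k$. There are finitely many instances. One small $\varepsilon$ therefore makes all instances in the above event admissible, with $\theta\,\mathbb E_\pi\chi=1-o(1)$.

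Stopping the aggregator after $L$ queries and applying Lemma A.2(2) gives

$$1-2\eta-o(1)-\frac{2Q}L\le O\left(\frac{(Q+1)\log L}L\right).$$

Thus $Q=\Omega(L/\log L)$, which exceeds $2^{ck}$ for large $k$. ∎

### A.8. Proof of Proposition 4.4

A forward policy on a binary assignment graph can simulate any circuit that uses $m$ random bits. Reserve $m$ pairs of auxiliary positions. In each pair in turn, fill one uniformly chosen position with a uniform bit. The pattern of blanks now encodes a uniform seed. Write the circuit's output on that seed into the non-auxiliary positions, and then fill the remaining blanks uniformly. The terminal law is the circuit's output law times a uniform law. Mixing in the uniform policy with weight $4^{-k}$ makes the policy positive and changes each reward by at most $k2^{-k}$.

Let $P$ be an $\ell$-bit modulus as in the statement, and let $y$ be a unit modulo $P$. Each client outputs $(z,u)\in\{0,1\}\times\{0,1\}^\ell$, with $z$ uniform. With probability $31/32$, the string $u$ is uniform too. Otherwise, for a uniform $2\ell$-bit string $w$ read as an integer, client 1 outputs $u=w^2\bmod P$ and client 2 outputs $u=y^zw^2\bmod P$.

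Let $g_n(z,u)$ be the density of this second component relative to the uniform law. A residue has at most four square roots, so $g_n\le8+o(1)$. Thus $R_n=1+(g_n-1)/32+o(1)$, and the instance is flat for large $\ell$.

Non-units carry $o(1)$ of the mass of $g_n$. For fixed $z$, the average of $g_1g_2$ over $u$ is therefore $2^{\ell+2}/P+o(1)\ge4-o(1)$ if $y^z$ is a square, and $o(1)$ otherwise. The corresponding average of $R_1R_2$ is $(1023+\mathbb E_ug_1g_2)/1024+o(1)$.

It follows that $\pi(z=1)=1/2+o(1)$ if $y$ is a square, and $\pi(z=1)\le1023/2050+o(1)$ otherwise. The gap exceeds $2\eta_0$ by a constant, so a constant number of runs of the aggregator decides which case holds with probability at least $2/3$. ∎

## B. Related work

**Composition of GFlowNets.** The closest work is da Silva et al. (2024a), which introduced the aggregation problem, AB and the robustness bound. Da Silva et al. (2024b) study error propagation in streaming updates. Garipov et al. (2023) and Yoon et al. (2026) compose pretrained GFlowNets by guiding or mixing their policies. Kurennoy et al. (2026) correct products of autoregressive policies, for which each object has a single trajectory. Carlotti et al. (2026) estimate expectations under continuous product densities from samples alone. We know of no earlier bounds on the optimal number of policy evaluations for aggregating unbalanced models.

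**Pseudo-marginal methods.** Estimating a GFlowNet's terminal probability by backward rollouts is standard (Zhang et al., 2022). So is spending order $N$ samples on each of $N$ factors to control the variance of a product (Andrieu and Roberts, 2009; Doucet et al., 2015; Lee et al., 2019). Proposition 3.3 applies that rule. Theorem 3.4 shows that, in the worst case, forward sampling and arbitrary inspection of the policies cannot improve on it at constant error.

**Exact sampling.** Lee et al. (2014) obtain perfect samples from Feynman–Kac models in time quadratic in the horizon. They use a uniformly ergodic particle kernel, which requires bounded weights. Theorem 3.2 needs only variance bounds, because forward rollouts handle the tails. The geometric series in Lemma A.1 is their Proposition 1. That lemma also uses the acceptance-ratio identity of Bennett (1976) and the size-biased batches familiar from particle MCMC (Andrieu et al., 2010). Algorithm 1 borrows the auxiliary height of slice sampling (Neal, 2003) and resembles the maximum heuristic of Veach and Guibas (1995).

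**Lower bounds.** Dagum et al. (2000), Huber (2016), Chatterjee and Diaconis (2018), and Block and Polyanskiy (2023) give lower bounds for estimation and sampling from a single stream of draws. The last two exhibit exponential dependence on KL divergence. These bounds do not apply directly here, because the server can sample each local target for the price of one rollout. Our two-group construction is designed to overcome this. Indistinguishability before a collision is a standard argument in distribution testing (Batu et al., 2000), and the random radii in Lemma A.2 follow Linial and Saks (1993). The pair of distributions in Proposition 4.4 comes from the quadratic nonresiduosity protocol of Goldwasser et al. (1989).
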